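# Constant Local Gains Give Finite-Time Data-driven Consensus of Controllable Multi-input Agents on Every Known Leader-Rooted Digraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study leader-follower consensus of identical discrete-time linear agents whose dynamics are unknown. Each follower computes its gain from its own samples. Chang, Jiao, and Li solved the noise-free problem for an invertible input matrix, an undirected follower graph, and graph eigenvalues lying in a consensus region. We show that none of these three conditions is needed when the agents are controllable, the input matrix has rank at least two, the local data are sufficiently rich, and the graph weights are known. Real, constant, agent-dependent gains then give consensus in finite time, for every agent order and every leader-rooted directed graph. No gains or data are exchanged. For odd-order agents with all eigenvalues outside the closed unit disc and a common data set, our conditions on the data are also necessary for consensus on all such graphs. For almost every admissible system, the design tolerates sufficiently small noise in full-rank data. The design is algebraic, and no polynomial-time algorithm is claimed.

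## I. Introduction

Willems' fundamental lemma [1], the formulas of [2], and the informativity framework [3] allow feedback gains to be computed from sampled trajectories. In a network, the samples are usually held by different agents. Output synchronization from local samples is treated in [4], and cooperative computation from fragmented data in [5].

The closest work to ours is that of Chang, Jiao, and Li [6]. There, each follower computes a gain from its own data, and an averaging law drives all gains to a common value. Their main noise-free result [6, Theorem 3] assumes an invertible input matrix and an undirected follower graph. It also requires the graph eigenvalues to lie in a data-based consensus region. Li and Camlibel [7] later characterized when noise-free data determine a common synchronizing gain, for interconnections with real spectrum.

A common gain must stabilize one system for each graph eigenvalue. This limits how unstable the agents may be, even when the model is known [8], [9]. Agent-dependent gains have been designed through sufficient matrix inequalities [10], and by restricting the feedback to a spanning tree [11]. The latter is not possible when only a weighted sum of relative states is measured. General decentralized stabilization theory [12] uses dynamic compensators.

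Constant local gains lead to an inverse eigenvalue problem. Friedland [13] proved that a matrix with nonzero principal minors can be given any spectrum by a *complex* diagonal factor. Alexander [14] used topological degree for the additive problem, and Wang [15] treated decentralized pole assignment for generic systems. These results do not settle our problem, because a network of identical agents is not generic and the gains must be real. Real pole placement can fail where complex pole placement succeeds [16]. Odd order is a particular obstacle here, since uncoupled agents of odd order each keep a real pole.

This paper makes three contributions.

1. For controllable agents with at least two independent inputs, we determine all closed-loop characteristic polynomials attainable by real constant gains on any leader-rooted digraph (Theorem 1).
2. Given rich local data and the graph weights, such agents reach consensus in finite time with locally computed gains (Theorem 2). For agents of order at least two, this removes the three restrictions of [6, Theorem 3]. A small-noise version holds for almost every such system (Theorem 3).
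3. We prove converse statements. In particular, the requirement of two inputs cannot be dropped in any odd order (Theorem 4).

Section II treats noise-free data and Section III noisy data. Section IV proves the converse, Section V gives an example, and Section VI concludes.

*Notations:* $\otimes$ is the Kronecker product, $\dagger$ the Moore–Penrose inverse, and $e_a$ a standard basis vector. Polynomials have real coefficients. A square matrix $L$ has an edge $j\to i$ if $i\ne j$ and $L_{ij}\neq0$. A *component* is a strongly connected component.

## II. Localized Data-driven Control with Noise-free Data

### A. Problem formulation

Consider a leader $0$ and $N$ followers,
$$x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad i=0,\dots,N,\tag{1}$$
where $x_i\in\mathbb R^n$, $u_i\in\mathbb R^p$, $u_0=0$, and $(A,B)$ is unknown. Let $a_{ij}\ge0$ be the weight of the edge $j\to i$, with $a_{ii}=0$, and put $d_i=\sum_{j=0}^Na_{ij}$.

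**Assumption 1.** Every follower can be reached from the leader by a directed path.

We use the protocol
$$u_i(t)=K_i\sum_{j=0}^N\frac{a_{ij}}{1+d_i}\big(x_i(t)-x_j(t)\big),\qquad K_i\in\mathbb R^{p\times n}.\tag{2}$$
This is protocol (3) of [6] with the gain update switched off. Define the $N\times N$ matrix $\bar L$ by $\bar L_{ii}=d_i/(1+d_i)$ and $\bar L_{ij}=-a_{ij}/(1+d_i)$ for $i\ne j$. The errors $x_i-x_0$ evolve with the matrix
$$A_{\rm cl}=I_N\otimes A+\operatorname{diag}(BK_i)(\bar L\otimes I_n).\tag{3}$$
Consensus holds for all initial states if and only if $A_{\rm cl}$ is Schur stable.

Follower $i$ records $T$ inputs as the columns of $U_{i-}$. The corresponding states and their successors form $X_{i-}$ and $X_{i+}$. A pair $(A,B)$ is *consistent* with these data if $X_{i+}=AX_{i-}+BU_{i-}$.

**Assumption 2.** There is a subspace $\mathcal U\subseteq\mathbb R^p$ such that
$$\operatorname{im}\begin{bmatrix}X_{i-}\\U_{i-}\end{bmatrix}=\mathbb R^n\times\mathcal U,\qquad i=1,\dots,N.$$

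Let $\Pi$ be the orthogonal projector onto $\mathcal U$. The rank assumption of [6] is the case $\Pi=I$.

**Assumption 3.** The pair $(A,B\Pi)$ is controllable and $\operatorname{rank}B\Pi\ge2$.

**Problem 1.** Compute each $K_i$ from $\bar L$ and the data of follower $i$ alone, so that (2) achieves consensus.

### B. Data-driven control design

The argument has four steps:

1. Reduce pole assignment to a robust way of placing all poles of a network of shift registers at zero.
2. Solve that problem for two registers of length one.
3. Lengthen the two registers and add the remaining ones.
4. Express the design in terms of the local data.

Under Assumption 1, $\bar L$ is a nonsingular M-matrix. We use the following properties of any such matrix $L$ [17, Ch. 6].

* **(M1)** Its principal submatrices are nonsingular M-matrices.
* **(M2)** $L^{-1}\ge0$ entrywise, and $(L^{-1})_{ij}>0$ exactly when $i=j$ or there is a path from $j$ to $i$.
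* **(M3)** Its Schur complement on an index set $\mathcal T$ has an edge $t'\to t$ exactly when $L$ has a path from $t'$ to $t$ with no interior vertex in $\mathcal T$.

Property (M3) follows from (M2), because all terms in an off-diagonal entry of the Schur complement are nonpositive.

Until Theorem 1, $L$ denotes an irreducible nonsingular M-matrix of order $N$. Thus $M=L^{-1}$ has positive entries.

Let $(A,B)$ be controllable with $\operatorname{rank}B=m$ and controllability indices $\nu_1\ge\dots\ge\nu_m\ge1$. Put
$$Z(z)=\operatorname{diag}(z^{\nu_a}),\qquad S(z)=\operatorname{diag}\big((1,z,\dots,z^{\nu_a-1})^T\big).$$
Discard redundant inputs. After changes of state and input coordinates, $(A,B)=(A_0+B_0F,B_0)$, where $(A_0,B_0)$ is in Brunovsky form. Moreover, $\det(zI-A_0-B_0G)=\det(Z-GS)$ for every $G$ [18].

We identify a gain $K$ with $K(z)=KS(z)$. Gains are then exactly the $m\times m$ polynomial matrices whose column $a$ has degree less than $\nu_a$. For $\mathcal K=\operatorname{diag}(K_j(z))$, the closed-loop characteristic polynomial is
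$$\Phi_F(\mathcal K)=\det\big[I\otimes(Z-F(z))-\mathcal K(L\otimes I_m)\big].\tag{4}$$
For $F=0$ we write
$$\Phi=(\det L)^m\det R,\qquad R=M\otimes Z-\mathcal K.$$
Rows and columns of $R$ are indexed by pairs (agent, register).

**Definition 1.** Let $\Omega\subset\mathbb R^d$ be bounded, open, and connected. A continuous family $\chi_\theta$, $\theta\in\bar\Omega$, of monic polynomials of degree $d$ is *essential* if the coefficient map $\theta\mapsto\chi_\theta-z^d$ has no zero on $\partial\Omega$ and has nonzero Brouwer degree at $0$. Its zeros are called *solutions*. For $d=0$, the one-point family is essential by convention.

An essential family has a solution, and it stays essential under uniformly small perturbations. These and the other standard properties of the degree used below are in [19, Ch. 1].

**Lemma 1.** If $\Phi(\mathcal K_\theta)$ is essential for some continuous family of gains, then $\Phi_F$ attains every monic polynomial of degree $nN$, for every $F$.

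*Proof.* For $\varepsilon>0$, the map $K\mapsto K^\varepsilon(z)=K(z/\varepsilon)Z(\varepsilon)$ is a bijection on gains, and
$$\Phi_{F^\varepsilon}(\mathcal K^\varepsilon)(z)=\varepsilon^{nN}\Phi_F(\mathcal K)(z/\varepsilon).$$
Given a target $\tau$, put $\tau^\varepsilon(z)=\varepsilon^{nN}\tau(z/\varepsilon)$. As $\varepsilon\to0$, we have $F^\varepsilon\to0$ and $\tau^\varepsilon\to z^{nN}$. Hence $\Phi_{F^\varepsilon}(\mathcal K_\theta)=\tau^\varepsilon$ is solvable for small $\varepsilon$. Undoing the scaling proves the claim. ∎

The next lemma builds larger essential families from smaller ones. Below, $\mathbb B$ is a sufficiently small open ball about $0\in\mathbb R^e$.

**Lemma 2.** Let $\chi_\theta$ be a smooth essential family of degree $d$ on $\Omega$.

1. If $d$ is even and $\chi'_{\theta'}$ is an essential family of even degree, then $\chi_\theta\chi'_{\theta'}$ is essential on the product domain.
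2. Let $\chi_{\theta,u}$ be smooth and monic of degree $d+e$, with $\chi_{\theta,0}=z^e\chi_\theta$. Suppose the $u$-derivative of its lowest $e$ coefficients is invertible on $\bar\Omega\times\{0\}$. Then it is essential on $\Omega\times\mathbb B$, and all its solutions have $u=0$.
3. Let $\chi_{\varepsilon,\theta,u}$ be smooth and monic of degree $d+e$, with $\chi_{0,\theta,u}=z^e\chi_\theta$. Suppose that $\varepsilon^{-e}\chi_{\varepsilon,\theta,u}(\varepsilon z)$ extends smoothly to $\varepsilon=0$, with value $\Delta_{\theta,u}$. Suppose also that $\Delta_{\theta,0}=0$ whenever $\chi_\theta=z^d$, and that the $u$-derivative of the lowest $e$ coefficients of $\Delta$ is invertible on $\bar\Omega\times\{0\}$. Then $\chi_{\varepsilon,\theta,u}$ is essential on $\Omega\times\mathbb B$ for all small $\varepsilon>0$.

*Proof.* 1) Multiplication of monic polynomials of fixed degrees yields a power of $z$ only when both factors are powers of $z$. By the product formula for the degree, it suffices to show that multiplication has nonzero local degree at that pair.

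Take a nearby value with simple nonreal roots. It has nearby preimages, because both degrees are even. At each preimage, the Jacobian is the resultant of the two factors, up to a fixed sign. This resultant is positive, since the roots come in conjugate pairs.

2) and 3) Let $\varphi(\theta,u)$ collect the coefficients of $z^e,\dots,z^{d+e-1}$, taken at $\varepsilon=0$ in case 3. Let $\psi(\theta,u)$ collect the lowest $e$ coefficients of $\chi_{\theta,u}$ in case 2, and of $\Delta_{\theta,u}$ in case 3. With $J(\theta)=\partial_u\psi(\theta,0)$, consider the homotopy
$$\big(\varphi(\theta,(1-\lambda)u),\ (1-\lambda)\psi(\theta,u)+\lambda J(\theta)u\big),\qquad0\le\lambda\le1.$$
At any zero of it, $\psi(\theta,0)=0$. In case 2 this holds for all $\theta$. In case 3 it holds because $\varphi$ is independent of $u$, so that $\chi_\theta=z^d$.

The second component is therefore $J(\theta)u+O(|u|^2)$. This forces $u=0$, and then $\theta\notin\partial\Omega$. At $\lambda=1$ the degree is that of $\chi_\theta$ times the constant sign of $\det J$. This proves 2).

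For 3), divide the coefficient of $z^l$ by $\varepsilon^{e-l}$ for each $l<e$. This does not change the degree, and the resulting map tends uniformly to $(\varphi,\psi)$. ∎

From now on $m\ge2$. Fix an agent $h$, called the *hub*, and suppose that row 2 and column 1 of $K_h$ vanish. Then row $(h,2)$ of $R$ is divisible by $z^{\nu_2}$, column $(h,1)$ is divisible by $z^{\nu_1}$, and their common entry is zero.

Let $\hat R$ be the matrix left after these two divisions. Its row $(h,2)$ is $(M_{hj}e_2^T)_j$, and its column $(h,1)$ is $(M_{jh}e_1)_j$. We have
$$\Phi=z^{\nu_1+\nu_2}\Psi,\qquad\Psi=(\det L)^m\det\hat R.$$
A smooth family of such gains is *admissible* if $\Psi$ is essential and the following matrices are invertible throughout $\bar\Omega$:

* $K_j(0)$, for each $j\ne h$;
* $K_h(0)$ with row 2 and column 1 removed;
* $K_h(0)$ with its first two rows and columns removed, if $m\ge3$.

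**Lemma 3.** In an admissible family, add small free polynomials $\alpha$ and $\alpha'$, of degrees less than $\nu_1$ and $\nu_2$, to the entries $(2,1)$ and $(2,2)$ of $K_h$. The resulting family $\Phi$ is essential, and its solutions have $\alpha=\alpha'=0$.

*Proof.* By cofactor expansion, the derivative of $\Phi$ at $\alpha=\alpha'=0$ is $(\alpha,\alpha')\mapsto\alpha G_1+\alpha'z^{\nu_1}G_2$, for polynomials $G_1,G_2$. The factor $z^{\nu_1}$ comes from column $(h,1)$.

At $z=0$, the two minors defining $G_1$ and $G_2$ are block triangular. Up to nonzero constants, each equals $\prod_{j\ne h}\det K_j(0)$ times one of the two hub determinants listed above. Thus $G_1(0)G_2(0)\ne0$, and the derivative is bijective modulo $z^{\nu_1+\nu_2}$. Apply Lemma 2.2. ∎

It remains to construct an admissible family. The key case is the following one. Write $E=e_1e_2^T\in\mathbb R^{2\times2}$.

**Lemma 4.** Let $m=2$ and $\nu_1=\nu_2=1$. For a suitable hub $h$, there is an admissible family of constant matrices $C_j$ with $C_h=E$, whose domain is a ball in an affine subspace of gains. The centre of the ball is its only solution. At the centre, both entries of $C_j^{-1}e_1$ are nonzero for all $j\ne h$.

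*Proof.* We use induction on $N$. The case $N=1$ is trivial, so let $N\ge2$.

*Choice of the hub.* We use the last ear of an ear decomposition. Let $V'$ be a maximal proper vertex set inducing a strongly connected subgraph. Some path leaves $V'$, visits distinct vertices outside $V'$, and returns. By maximality it visits all vertices outside $V'$. Let $h$ be the last of them.

After $h$ is deleted, any two vertices are joined by a path in at least one direction. Hence the remaining components $V_1,\dots,V_r$ are totally ordered by reachability.

*An essential family.* Apply the induction hypothesis and Lemma 3 to each $V_s$. This gives an affine family whose characteristic polynomial $\chi_s$ is essential of degree $2|V_s|$. Only the gain of its hub $h_s$ can be singular, and that gain equals $E$ at the solution.

Conjugating all gains of $V_s$ by one rotation preserves $\chi_s$. It replaces $E$ by $v_{h_s}w_{h_s}^T$, with orthogonal unit vectors $v_{h_s},w_{h_s}$. Put $v_h=e_1$ and $w_h=e_2$, and choose the rotations so that $v_h,v_{h_1},\dots,v_{h_r}$ are pairwise nonparallel.

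Now set $C_h=\gamma E$. At $\gamma=0$ we have $\Psi=\prod_s\chi_s$, which is essential by Lemma 2.1. For small $\gamma>0$, the family $\Psi$ remains essential. By compactness, $C_{h_s}$ is close to $v_{h_s}w_{h_s}^T$ at each of its solutions.

*Invertibility at the solutions.* Suppose some $C_{h_s}$ is singular at a solution. Let $\mathcal T$ consist of $h$ and all such $h_s$, and list the latter as $t_1,\dots,t_q$ in the order of their components. Factor $C_t=\tilde v_t\tilde w_t^T$ for $t\in\mathcal T\setminus\{h\}$, with factors close to $v_t,w_t$. Put $\tilde v_h=v_h$ and $\tilde w_h=w_h$.

Let $\Lambda$ be the Schur complement of $L$ on $\mathcal T$. Apply Sylvester's identity $\det(I-XY)=\det(I-YX)$ to these factorizations, and eliminate the agents outside $\mathcal T$. The coefficient of $z^{|\mathcal T|}$ in $\Phi$ is then
$$\pm\gamma\,(\det L_{\mathcal T^c})^2\prod_{j\notin\mathcal T}\det C_j\cdot\det\big[\Lambda_{tt'}\tilde w_t^T\tilde v_{t'}\big]_{t,t'\in\mathcal T},\tag{5}$$
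where $L_{\mathcal T^c}$ is the principal submatrix outside $\mathcal T$.

Consider the limiting matrix $[\Lambda_{tt'}w_t^Tv_{t'}]$. It has zero diagonal and the same edges as $\Lambda$. By (M3), edges among $t_1,\dots,t_q$ go only forward, so every cycle passes through $h$. The only possible nonzero term of its determinant therefore belongs to the cycle
$$h\to t_1\to\dots\to t_q\to h.$$

All edges of this cycle are present. A simple path from $t_l$ to $t_{l+1}$ avoiding $h$ exists, and it stays in their components and those between them. It therefore has no interior vertex in $\mathcal T$. The same holds for a simple path from $h$ to $t_1$, and for one from $t_q$ to $h$.

Thus (5) is nonzero for small $\gamma>0$, for each of the finitely many sets $\mathcal T$. This contradicts $\Phi=z^{2N}$. So all $C_j$ with $j\ne h$ are invertible at every solution. Dividing all gains by $\gamma$ only rescales the coefficients of $\Psi$, and gives $C_h=E$.

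*General position.* Let $\mathcal Z\subset\mathbb R^{4N-4}$ be the set of all $(C_j)_{j\ne h}$ with $\Psi=z^{2N-2}$. Fix the off-diagonal entries of these gains, and let $x$ list their diagonal entries. Let $L'$ be $L$ with $h$ deleted.

The leading forms in $x$ of the equations defining $\mathcal Z$ are the nonleading coefficients of $\det(zI-\operatorname{diag}(x)(L'\otimes I_2))$. As in [13], they have no common complex zero $x\ne0$. Indeed, if $x$ has support $J$, the form of degree $|J|$ equals $\pm\prod_{l\in J}x_l$ times a nonzero principal minor. The equations thus have no zero at infinity, and so have finitely many solutions $x$.

It follows that $\dim\mathcal Z\le2N-2$. The part of $\mathcal Z$ on which some $(C_j)_{21}$ vanishes has dimension at most $2N-3$. Our affine subspace has codimension $2N-2$. Hence almost every translate of it meets $\mathcal Z$ in a finite set and misses that part [20].

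A small translation preserves the degree and the invertibility at solutions. Some solution of the translated family then has nonzero local degree, and we restrict to a small ball about it.

Finally, conjugate all gains by $I+\lambda E$. This fixes $E$, $\Psi$, and $(C_j)_{21}$, and it replaces $(C_j)_{22}$ by $(C_j)_{22}-\lambda(C_j)_{21}$. Since $C_j^{-1}e_1=((C_j)_{22},-(C_j)_{21})^T/\det C_j$, all but finitely many $\lambda$ give the last assertion. ∎

We next lengthen the two registers. This step allows an odd total length.

**Lemma 5.** For $m=2$, $N\ge2$, and any $\nu_1\ge\nu_2\ge1$, there is an admissible family with $K_h=b(z)E$ and $b(0)\ne0$.

*Proof.* Put $\mu_a=\nu_a-1$, $\mu=\mu_1+\mu_2$, and $k=N-1$. We may assume $\mu>0$. Take the family $C_j(\theta)$ of Lemma 4, with polynomial $\Psi^\circ_\theta$ and centre $\theta_0$.

Let $Q_j(z)$ be $\operatorname{diag}(z^{\mu_1},z^{\mu_2})$ plus a matrix whose column $a$ has degree less than $\mu_a$. Let $b_0$ be monic of degree $\mu_2$. Set
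$$K_j=C_jQ_j(z/\varepsilon)\operatorname{diag}(\varepsilon^{\mu_1},\varepsilon^{\mu_2})\quad(j\ne h),\qquad K_h=\varepsilon^{\mu_2}b_0(z/\varepsilon)E.$$
These gains are polynomial in $\varepsilon$, and $\Psi=z^{\mu k}\Psi^\circ_\theta$ at $\varepsilon=0$.

*The limit polynomial.* Write $C_j^{-1}e_1=(\ell_j,s_j)^T$, and define
$$\omega_j=\frac{M_{hj}M_{jh}}{M_{hh}^2},\qquad f_j=s_j(Q_j)_{11}-\ell_j(Q_j)_{21},\qquad g_j=\det Q_j.$$
Then $e_2^TQ_j^{-1}C_j^{-1}e_1=f_j/g_j$.

In $\hat R(\varepsilon z)$, divide every column $(j,a)\ne(h,1)$ by $\varepsilon^{\mu_a}$, and multiply row $(h,2)$ by $\varepsilon^{\mu_2}$. The result is polynomial in $\varepsilon$. At $\varepsilon=0$ its non-hub block is $-\operatorname{diag}(C_jQ_j)$, and the Schur complement of that block is
$$\begin{bmatrix}M_{hh}&-b_0\\ M_{hh}^2\sum_{j\ne h}\omega_jf_j/g_j&M_{hh}\end{bmatrix}.$$
Hence $\varepsilon^{-\mu k}\Psi(\varepsilon z)$ extends smoothly to $\varepsilon=0$, with value
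$$\Delta=\beta(\theta)\,b_0\prod_{j\ne h}g_j\cdot\Big(\frac1{b_0}+\sum_{j\ne h}\omega_j\frac{f_j}{g_j}\Big),\qquad\beta(\theta)\ne0.\tag{6}$$
The coefficient of $z^{\mu k}$ in $\Delta$ is $\Psi^\circ_\theta(0)$. From now on let $\theta=\theta_0$. Then $1+\sum_j\omega_js_j=0$, and all $\ell_j,s_j$ are nonzero.

*The pairs $(f_j,g_j)$ can be chosen freely.* Drop the index $j$. Let $f$ have degree $\mu_1$ and leading coefficient $s$, and let $g$ be monic of degree $\mu$. Fix a monic $W$ of degree $\mu_2$ that is coprime to $f$. The equation
$$fQ_{22}+\ell WQ_{21}=sg$$
has a unique solution with $Q_{22}$ monic of degree $\mu_2$ and $\deg Q_{21}<\mu_1$. Put $Q_{11}=(f+\ell Q_{21})/s$ and $Q_{12}=\ell(Q_{22}-W)/s$. This $Q$ has the required form and realizes $(f,g)$. Locally it depends smoothly on $(f,g)$.

*A zero of $\Delta$.* Number the non-hub agents $1,\dots,k$, with those having $s_j>0$ first. Then $\sigma_j=1+\sum_{i\le j}\omega_is_i$ is positive for $0\le j<k$, and $\sigma_k=0$.

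Choose monic $b_0,\dots,b_k$ of degree $\mu_2$ and monic $c_1,\dots,c_k$ of degree $\mu_1-\mu_2$. Take them all pairwise coprime and nonzero at $0$. Define
$$g_j=c_jb_{j-1}b_j,\qquad\omega_j\frac{f_j}{g_j}=\frac{\sigma_j}{b_j}-\frac{\sigma_{j-1}}{b_{j-1}}.$$
Each $f_j$ has degree $\mu_1$ and leading coefficient $s_j$. The sum in (6) telescopes to $-1/b_0$, so $\Delta=0$.

*This zero is regular.* For $\deg q\ge\mu_2$, let $\mathcal R(q)$ be the space of fractions $\pi/q$ with $\deg\pi<\deg q-\mu_2$. Write $f_j/g_j=\bar f_j/\bar g_j$ in lowest terms. Then $\bar g_j=b_{j-1}b_j$ for $j<k$, and $\bar g_k=b_{k-1}$. The first variation of $f_j/g_j$ is
$$\frac{\bar g_j\,\delta f-\bar f_j\,\delta g}{g_j\bar g_j},\qquad\deg\delta f<\mu_1,\quad\deg\delta g<\mu.$$
These variations fill $\mathcal R(g_j\bar g_j)$. To see this, let $\deg\pi<\mu_1+\deg\bar g_j$. Solve $\bar f_j\delta g\equiv-\pi\pmod{\bar g_j}$ with $\deg\delta g<\deg\bar g_j$, and take $\delta f=(\pi+\bar f_j\delta g)/\bar g_j$.

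If $\deg\gcd(q,q')\ge\mu_2$, then $\mathcal R(q)\cap\mathcal R(q')=\mathcal R(\gcd(q,q'))$. Counting dimensions gives $\mathcal R(q)+\mathcal R(q')=\mathcal R(\operatorname{lcm}(q,q'))$. The denominators with indices $j$ and $j+1$ share the factor $b_j^2$, so
$$\sum_j\mathcal R(g_j\bar g_j)=\mathcal R\Big(b_0^2\cdots b_{k-1}^2b_k\prod_jc_j\Big)=\mathcal R\Big(b_0\prod_jg_j\Big).$$
The bracket in (6) vanishes at our zero. Therefore the variations of $\Delta$ fill all polynomials of degree less than $\mu k$.

Let $u\in\mathbb R^{\mu k}$ parametrize an affine subspace of the $Q_j$ through this zero, on which the derivative is bijective. Shrink the ball about $\theta_0$ and apply Lemma 2.3. The resulting family is admissible, because $b_0(0)$ and all $g_j(0)$ are nonzero. ∎

**Lemma 6.** An admissible family exists for all $m\ge2$, $N\ge2$, and $\nu_1\ge\dots\ge\nu_m\ge1$.

*Proof.* Let $m\ge3$. Apply Lemma 5 to the first two registers, and mark the resulting objects with $^\circ$. Put $Z'=\operatorname{diag}(z^{\nu_3},\dots,z^{\nu_m})$ and $e=N(\nu_3+\dots+\nu_m)$.

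The Fisher–Fuller theorem [21] states that a real matrix with nonzero leading principal minors has a real diagonal left multiple with simple positive eigenvalues. Apply it to $L$, and scale the diagonal factor differently for each remaining register. This gives invertible constant diagonal matrices $P_j$ of order $m-2$ such that
$$R'=M\otimes Z'-\operatorname{diag}(P_j)$$
has a determinant with $e$ simple roots.

The network of the remaining registers, closed by the $P_j$, is controllable and has simple spectrum. It is therefore controllable from a generic single input direction $y=(y_j)$. Put $\eta=(R')^{-1}y$. The functions $z^l\eta_{j,a}$, for $0\le l<\nu_a$ and $a\ge3$, form its state transfer vector up to an invertible change of coordinates. So their products with $\det R'$ are a basis of the polynomials of degree less than $e$.

Let $r_j(z)$ be a row indexed by $a\ge3$, whose entry $a$ has degree less than $\nu_a$. The coefficients of all the $r_j$ form the new parameter $u\in\mathbb R^e$. Put $v_j=K_j^\circ(0)e_2$ and $\delta_j=y_j/M_{jh}$. For every $j$, including $h$, set
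$$K_j=\begin{bmatrix}I_2&0\\\delta_je_1^T&I\end{bmatrix}\begin{bmatrix}K_j^\circ&v_jr_j(z/\varepsilon)Z'(\varepsilon)\\0&P_jZ'(\varepsilon)\end{bmatrix}.$$
Row 2 and column 1 of $K_h$ vanish, since $v_h=b(0)e_1$. At $\varepsilon=0$ we have $\Psi=z^e\Psi^\circ$.

In $\hat R(\varepsilon z)$, subtract $\delta_j$ times row $(j,1)$ from the last $m-2$ rows of agent $j$. Then divide each column $(j,a)$ with $a\ge3$ by $\varepsilon^{\nu_a}$. After reordering, the value at $\varepsilon=0$ is
$$\begin{bmatrix}\hat R^\circ(0)&-\operatorname{diag}(v_jr_j)\\-y\,e_{(h,1)}^T&R'\end{bmatrix}.$$
Eliminating $R'$ adds the vector $(-v_jr_j\eta_j)_j$ to column $(h,1)$ of $\hat R^\circ(0)$.

Column $(j,2)$ of $\hat R^\circ(0)$ consists of $-v_j$ in block $j$, plus $M_{hj}$ in row $(h,2)$. By column operations, the addition is thus equivalent to subtracting $\sum_jM_{hj}r_j\eta_j$ from the entry $((h,2),(h,1))$. The cofactor of that entry is $\pm b(0)\prod_{j\ne h}\det K_j^\circ(0)\ne0$. Up to a nonzero constant, the limit of $\varepsilon^{-e}\Psi(\varepsilon z)$ is therefore
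$$\Delta=\det R'\cdot\Big(\Psi^\circ_\theta(0)+\beta'(\theta)\sum_jM_{hj}r_j\eta_j\Big),\qquad\beta'(\theta)\ne0.$$

At $u=0$, this vanishes for every solution $\theta$. Its $u$-derivative is bijective onto the polynomials of degree less than $e$, by the choice of $y$. Lemma 2.3 applies. The three invertibility conditions hold for small $u$, by the triangular factorization of $K_j$. ∎

We now return to an arbitrary leader-rooted graph.

**Theorem 1.** Let Assumption 1 hold, and let $(A,B)$ be controllable with $\operatorname{rank}B\ge2$. Let the components of the follower graph have sizes $N_1,\dots,N_r$. The characteristic polynomials of $A_{\rm cl}$ attainable by real constant gains are exactly the products $\tau_1\cdots\tau_r$, where $\tau_s$ is monic of degree $nN_s$.

*Proof.* Ordering the followers by components makes $\bar L$ and $A_{\rm cl}$ block triangular, so only such products occur. The diagonal blocks involve disjoint sets of gains. A one-vertex component is handled by ordinary pole placement. For a larger component, the block of $\bar L$ is an irreducible nonsingular M-matrix, and Lemmas 6, 3, and 1 assign any $\tau_s$. ∎

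Fix $\bar L$, and let $\mathcal S$ be the open set of controllable pairs with $\operatorname{rank}B\ge2$. For each component, nilpotency of its closed-loop block is a system of polynomial equations in $(A,B)$ and the gains. By Theorem 1, this system is solvable at every point of $\mathcal S$.

Semialgebraic choice [20] then gives a semialgebraic map $\kappa=(\kappa_1,\dots,\kappa_N)$ on $\mathcal S$ that selects a solution for each component. Such a map can be evaluated in exact arithmetic by cylindrical algebraic decomposition. The followers agree on $\kappa$ before any data are collected. The main result follows.

**Theorem 2.** Let Assumptions 1–3 hold. Let follower $i$ compute
$$[\hat A_i\ \ \hat B_i]=X_{i+}\begin{bmatrix}X_{i-}\\U_{i-}\end{bmatrix}^\dagger,\qquad K_i=U_{i-}U_{i-}^\dagger\,\kappa_i(\hat A_i,\hat B_i).\tag{7}$$
Then (2) solves Problem 1. For every consistent system and all initial states,
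$$x_i(t)=x_0(t),\qquad t\ge nN,\quad i=1,\dots,N.$$
Apart from its own data, follower $i$ uses only the diagonal block of $\bar L$ belonging to its component.

*Proof.* Assumption 2 gives $(\hat A_i,\hat B_i)=(A,B\Pi)$ and $U_{i-}U_{i-}^\dagger=\Pi$, for every $i$ and every consistent system. Hence $BK_i=B\Pi\,\kappa_i(A,B\Pi)$. By Assumption 3 and the definition of $\kappa$, the matrix (3) is nilpotent. Its order is $nN$. ∎

**Remark 1.** For $n\ge2$, the hypotheses of [6, Theorem 3] imply Assumptions 1–3. Theorem 2 drops the consensus region, allows directed graphs, and weakens invertibility of $B$ to rank two. It also replaces asymptotic convergence by finite-time convergence. It applies in cases where no common gain exists, which lie outside the exact criterion of [7]; see Section V. For $n=1$, some restriction on the graph is unavoidable by Theorem 4.

**Remark 2.** The wider scope has a cost. The design in [6] solves small semidefinite programs and needs only degree and spectral information about the graph. Ours needs the weights within each component and solves a polynomial system that grows with that component. We give no bound on the size of the gains.

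## III. Localized Data-driven Control with Noisy Data

### A. Problem formulation

Suppose now that $X_{i+}=AX_{i-}+BU_{i-}+D_i$, with $D_i$ unknown. As in [6], noise acts during sampling and the controlled system is (1). Assume that each $H_i=[X_{i-}^T\ \ U_{i-}^T]^T$ has full row rank, and put
$$\varrho=\max_i\frac{\|D_i\|}{\sigma_{\min}(H_i)}.$$
The followers now obtain different estimates from (7).

**Problem 2.** Achieve consensus from these data without exchanging estimates or gains.

### B. Data-driven control design

**Theorem 3.** Fix a graph satisfying Assumption 1. For every $(A,B)\in\mathcal S$ outside a set of Lebesgue measure zero, there is $\varrho^*>0$ with the following property. Whenever the $H_i$ have full row rank and $\varrho<\varrho^*$, the gains (7) are well defined and achieve exponential consensus.

*Proof.* A semialgebraic map on an open set is continuous outside a semialgebraic subset of lower dimension [20]. Let $\kappa$ be continuous at $(A,B)$. The estimation error of follower $i$ is $D_iH_i^\dagger$, which has norm at most $\varrho$. For small $\varrho$, all estimates lie in $\mathcal S$ and each $K_i$ is close to $\kappa_i(A,B)$. Then $A_{\rm cl}$ is close to a fixed nilpotent matrix, and hence is Schur stable. ∎

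**Remark 3.** Theorem 3 imposes no condition on the graph spectrum. It gives no explicit value of $\varrho^*$, so it does not replace a certificate for a prescribed noise bound, as sought in [6, Theorem 4].

## IV. Necessity of the Conditions

Suppose that all followers hold the same noise-free data $(X_-,U_-,X_+)$. Call these data *universally informative* if, for each graph satisfying Assumption 1, some constant gains in (2) achieve consensus for all consistent systems. The first part of the proof below adapts the nilpotency argument of [3], [7] to unequal gains.

**Theorem 4.** Universally informative data have the following properties.

1. Assumption 2 holds, and $(A,B\Pi)$ is stabilizable.
2. If $(A,B\Pi)$ is controllable, $n$ is odd, and $A$ has no eigenvalue in $[-1,1]$, then $\operatorname{rank}B\Pi\ge2$.

In particular, let $n$ be odd and let all eigenvalues of $A$ have modulus greater than one. Then the data are universally informative if and only if Assumptions 2 and 3 hold.

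*Proof.* 1) Take two followers with $a_{10}=a_{20}=a_{12}=a_{21}=1$. Then $\bar L$ is symmetric, positive definite, and not diagonal. Suppose that $\xi^TX_-+\zeta^TU_-=0$ with $\xi\ne0$, and choose $v$ with $\xi^Tv=1$.

All pairs $(A+\lambda v\xi^T,B+\lambda v\zeta^T)$ are consistent. Their closed-loop matrices are affine in $\lambda$ and Schur stable, so the coefficient of $\lambda$ is nilpotent. That coefficient has the same nonzero eigenvalues as $I+\operatorname{diag}(\zeta^TK_iv)\bar L$. The latter matrix is similar to a symmetric one, so it must vanish. This makes $\bar L^{-1}$ diagonal, a contradiction.

Thus the data matrix has $\mathbb R^n\times\{0\}$ in its range, which gives Assumption 2. The pair $(A,B\Pi)$ is itself consistent, so it must be stabilizable.

2) Suppose that $\operatorname{rank}B\Pi=1$. Take two followers with $a_{10}=1$, $a_{20}=0$, and $a_{12}=a_{21}=g>0$. Put $\delta=1/(1+g)$ and $a(z)=\det(zI-A)$. By (4), the characteristic polynomial is
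$$\chi=a^2-a(k_1+k_2)+\delta k_1k_2,$$
where $k_i=\bar L_{ii}K_i(z)$ has degree less than $n$. Therefore
$$(a-\delta k_1)(a-\delta k_2)=\delta\,(\chi+ga^2).\tag{8}$$
The left side has a real root, since $n$ is odd.

Assume that $\chi$ is Schur stable. Being monic of even degree, it is positive for real $|z|\ge1$. On $[-1,1]$ it satisfies $|\chi|\le4^n$. Choose $g$ with $g\min_{[-1,1]}a^2>4^n$. The right side of (8) is then positive on all of $\mathbb R$, a contradiction.

In the final statement, stabilizability is equivalent to controllability. Necessity follows from 1) and 2), and sufficiency from Theorem 2. ∎

## V. Numerical Example

Take two followers with $a_{10}=1$, $a_{20}=0$, and $a_{12}=a_{21}=4$. Let
$$A=\begin{bmatrix}2&1&0\\0&2&0\\0&0&2\end{bmatrix},\qquad B=\begin{bmatrix}0&0\\1&0\\0&1\end{bmatrix},\qquad\bar L=\begin{bmatrix}5/6&-2/3\\-4/5&4/5\end{bmatrix}.$$
The eigenvalues of $\bar L$ are $(49\pm\sqrt{1921})/60$, and their ratio exceeds $17$.

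A common gain $K$ would need $|6+\lambda\operatorname{tr}BK|<3$ at both eigenvalues $\lambda$. This forces their ratio below $3$. Hence no common gain achieves consensus, whatever data are collected. The same is true if $B$ is replaced by $I_3$.

The agent-dependent gains
$$K_1=\begin{bmatrix}-24&-24&0\\192/5&0&-12\end{bmatrix},\qquad K_2=\begin{bmatrix}60&5&-25/4\\-166&49&35/2\end{bmatrix}$$
give $\det(zI-A_{\rm cl})=z^6$ exactly. Both followers coincide with the leader after at most six steps.

## VI. Conclusion

Controllable agents with at least two independent inputs can reach finite-time consensus on every leader-rooted digraph. The gains are real and constant, and each follower computes its own from rich noise-free local data and the known graph weights. For such agents, the consensus region is not a limitation of the protocol itself. Efficient computation of the gains and explicit noise margins are left open.
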